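\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Err}{Err}

\title{Predicting Complex Diagonalizability of a Mean Matrix\\ with Few Errors Is NP-Hard}
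\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao proved that diagonalizability of the mean of i.i.d.\ binary $d\times d$ matrices can be predicted with almost surely finitely many errors, and left finite-sample guarantees and efficient implementation open. We show that, over $\C$ and with growing dimension, these two goals are incompatible unless $\NP=\RP$. The margin of a mean matrix is its distance to the next set in the canonical chain of closed sets describing diagonalizability; it is at most $d$ unless the matrix is scalar. If the entries are independent and the margin exceeds $15\sqrt d$, one observation is enough: there is a predictor that never errs, with probability at least $1-e^{-d}$. Yet for each fixed $0<\varepsilon<1/2$, a polynomial-time predictor that makes polynomially many errors with probability $2/3$ on all means of margin at least $d^{1-\varepsilon}$ exists if and only if $\NP=\RP$. Under the randomized exponential time hypothesis, the worst-case number of errors achievable in polynomial time on these means is $2^{d^{\Theta(1)}}$. The proof encodes satisfiability in the spectra that a nonnormal matrix can acquire under exponentially small perturbations.
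\end{abstract}

\section{Introduction}

A learner receives independent copies $X_1,X_2,\ldots$ of a random binary $d\times d$ matrix, and after each one guesses whether the mean $M$ is diagonalizable. Wu and Santhanam \cite{ws} asked whether all but finitely many of the guesses can be correct, almost surely. Zhao \cite{zhao} showed that they can. The diagonalizable matrices form a finite Boolean combination of closed sets, and each closed set can be tested with a shrinking confidence ball.

That theorem bounds neither the number of errors nor the running time. The conclusion of \cite{zhao} asks for error bounds away from algebraic boundaries, and for classes on which prediction is efficient. The natural class to try is that of means which are far from the relevant boundary.

\begin{problem}\label{prob}
Is there a predictor of diagonalizability that runs in polynomial time and makes few errors whenever the mean has a large margin?
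\end{problem}

For rank, one of the properties treated in \cite{ws}, the answer is yes: threshold the singular values of the sample mean. Diagonalizability might be expected to behave similarly, because it can be decided in polynomial time from an exact rational matrix. We show that over $\C$ it does not. The contributions are as follows.

\begin{enumerate}[(i)]
\item We identify the canonical description of the diagonalizable locus in $\C^{d\times d}$ by a chain of closed sets. It has $2d-2$ members, and no Boolean description by closed sets has fewer. The chain defines a margin. For independent entries and margin above $15\sqrt d$, the associated predictor makes no errors with high probability.
\item From a Boolean formula we compute a defective (that is, non-diagonalizable) mean matrix. If the formula is unsatisfiable, this matrix has margin at least $d^{1-\varepsilon}$. Otherwise it is exponentially close to a diagonalizable mean matrix of margin at least $d^{1-\varepsilon}$.
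\item It follows that Problem~\ref{prob} has a positive answer over $\C$ exactly when $\NP=\RP$. Under the randomized exponential time hypothesis, polynomial-time predictors make $2^{d^{\Omega(1)}}$ errors on means for which one observation suffices statistically.
\end{enumerate}

\paragraph{Status of the question.}
Testing a mean with finitely many errors goes back to Cover \cite{cover} and to Dembo and Peres \cite{dp}. Leshem \cite{leshem} studies when such tests are computable. For exact rational input, the Jordan form can be computed in polynomial time; see \cite{dkrs}. For inexact input, numerical methods look for the most degenerate Jordan structure within the noise level \cite{kr,zl}, and the predictor in (i) follows that principle. These methods can fail \cite{em}, and \cite{np} surveys the associated nearness problems. The closest hardness result known to us is Gu's theorem \cite{gu} that finding a well-conditioned block-diagonalizing similarity is NP-hard. It concerns a different optimization problem and gives no lower bound for prediction under a margin promise. We know of no earlier lower bound of that kind.

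\section{Model and main results}

From now on, diagonalizable means diagonalizable over $\C$, and $\cD\subseteq\C^{d\times d}$ is the set of such matrices. Matrix norms are operator norms. For $M\in[0,1]^{d\times d}$, let $\Pp_M$ be the law of i.i.d.\ binary matrices with mean $M$ and independent entries. A lower bound for these laws also holds in the larger model of \cite{zhao}.

A \emph{predictor} computes, for every $d$ and $N$, a guess $\Phi_N\in\{0,1\}$ from $X_1,\ldots,X_N$ and possibly a sequence of random bits. It is \emph{efficient} if a single algorithm does this in time polynomial in $d$ and $N$. Put
\[
 \Err=\#\bigl\{N\ge1:\Phi_N\neq\ind{M\in\cD}\bigr\}.
\]
The predictor is \emph{e.a.s.\ correct} if $\Pp_M(\Err<\infty)=1$ for every $M$.

Let $\mu(B)$ be the degree of the minimal polynomial of $B$. Define the \emph{index} and the \emph{margin} by
\[
 \iota(B)=\begin{cases}2\mu(B),&B\in\cD,\\ 2\mu(B)-1,&B\notin\cD,\end{cases}
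 \qquad
 \delta(M)=\inf\bigl\{\|B-M\|:B\in\C^{d\times d},\ \iota(B)<\iota(M)\bigr\}.
\]
Proposition~\ref{prop:chain} shows that the index is determined by the set $\cD$ and the topology alone. If $M$ has distinct eigenvalues, $\delta(M)$ is the classical distance to a matrix with a repeated eigenvalue. Scalar matrices have infinite margin. Every other $M\in[0,1]^{d\times d}$ has $\delta(M)\le\|M\|\le d$.

\begin{theorem}[Upper bounds]\label{thm:upper}
\leavevmode
\begin{enumerate}[(a)]
\item There is an e.a.s.\ correct predictor such that, for every $M$, with probability at least $1-e^{-d}$ it is correct at all $N$ satisfying
\[
 15\sqrt{(d+\ln N)/N}<\delta(M).
\]
In particular, $\Pp_M(\Err=0)\ge1-e^{-d}$ if $\delta(M)>15\sqrt d$.
\item There is an efficient e.a.s.\ correct predictor with $\Pp_M(\Err\le2^{d^{O(1)}})\ge1-e^{-d}$ whenever $\delta(M)>15\sqrt d$.
\end{enumerate}
\end{theorem}

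The main work is the following construction.

\begin{theorem}[Hard means]\label{thm:hard}
Fix $0<\varepsilon<1/2$. There are $a>0$ and a polynomial-time algorithm that maps a CNF formula $\varphi$ to a defective rational matrix $M_0\in[\frac14,\frac34]^{d\times d}$, with $d\ge|\varphi|$, such that:
\begin{enumerate}[(a)]
\item if $\varphi$ is unsatisfiable, then $\delta(M_0)\ge d^{1-\varepsilon}$;
\item if $\varphi$ is satisfiable, then there is a diagonalizable $M_1\in[\frac14,\frac34]^{d\times d}$, with the same set of eigenvalues as $M_0$, for which
\[
 \delta(M_1)\ge d^{1-\varepsilon}\qquad\text{and}\qquad\|M_1-M_0\|\le2^{-d^a}.
\]
\end{enumerate}
\end{theorem}

We use the randomized exponential time hypothesis (see \cite{ip}) in the form that no bounded-error algorithm decides 3-SAT on $v$ variables in time $2^{o(v)}$.

\begin{theorem}[Resolution of Problem~\ref{prob} over $\C$]\label{thm:gap}
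Fix $0<\varepsilon<1/2$. The following are equivalent.
\begin{enumerate}[(1)]
\item $\NP=\RP$.
\item Some efficient predictor has the guarantees of Theorem~\ref{thm:upper}(a).
\item There are an efficient predictor and a constant $c$ such that, for all large $d$, we have $\Pp_M(\Err\le d^c)\ge2/3$ whenever $\delta(M)\ge d^{1-\varepsilon}$.
\end{enumerate}
Moreover, under the randomized exponential time hypothesis there is $\alpha>0$ with the following property. Every efficient predictor has, for infinitely many $d$, a mean $M$ with
\[
 \delta(M)\ge d^{1-\varepsilon}\qquad\text{and}\qquad\Pp_M\bigl(\Err>2^{d^\alpha}\bigr)>1/3 .
\]
\end{theorem}

Section~\ref{sec:chain} proves the upper bounds. The construction occupies Sections~\ref{sec:dipoles}--\ref{sec:matrices} and rests on two effects. A suitable nonnormal matrix can rearrange its eigenvalues at negligible cost, as long as its characteristic polynomial is almost unchanged on certain discs. A large diagonal summand forces the eigenvalues to stay near a prescribed finite set. Finding a nearby matrix of smaller index then becomes a problem of choosing a subset, and we make that problem encode satisfiability.

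\section{Predicting with the shortest chain of closed sets}\label{sec:chain}

We use the staircase form of a matrix (compare \cite[Section 2.3]{zl}). Suppose $B$ has minimal polynomial $\prod_{j=1}^{\mu}(z-\lambda_j)$. The kernels of the partial products $\prod_{j\le l}(B-\lambda_j)$ increase strictly, since otherwise a factor could be omitted. Hence
\begin{equation}\label{eq:stair}
 B=VTV^{-1},
\end{equation}
where $V$ is unitary and $T$ is block upper triangular with nonempty diagonal blocks $\lambda_1I,\ldots,\lambda_\mu I$. Conversely, every block triangular matrix with these diagonal blocks is annihilated by $\prod_j(z-\lambda_j)$.

\subsection{The canonical chain}

For $2\le j\le2d$ put $\cC_j=\{B:\iota(B)\le j\}$, so that $\cC_{2d}=\C^{d\times d}$. The next statement identifies these sets with Hausdorff's difference chain for $\cD$.

\begin{proposition}[Canonical chain]\label{prop:chain}
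Each $\cC_j$ is closed. For $j\ge3$, the set $\cC_{j-1}$ is the closure of $\cC_j\setminus\cD$ if $j$ is even, and of $\cC_j\cap\cD$ if $j$ is odd. The set $\cD$ is a Boolean combination of the $2d-2$ sets $\cC_2,\ldots,\cC_{2d-1}$, and of no smaller family of closed sets.
\end{proposition}

\begin{proof}
A matrix lies in $\cC_{2j}$ exactly when a monic polynomial of degree $j$ annihilates it. It lies in $\cC_{2j-1}$ exactly when such a polynomial with a repeated root annihilates it. The roots can be taken in the spectrum, so both sets are closed by compactness.

Every matrix of index $j<2d$ is a limit of matrices of index $j+1$. If it is defective, make the $\lambda_l$ in \eqref{eq:stair} distinct. If it is diagonalizable, add a small $2\times2$ nilpotent block inside a multiple eigenspace. So $\cC_{j-1}$ is the closure of $\{\iota=j-1\}$. The closure formulas follow, because $\cD=\{\iota\text{ is even}\}$.

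Now suppose $\cD$ is a Boolean combination of $s$ closed sets. If $B'$ is close enough to $B$, each of these sets that contains $B'$ also contains $B$. If exactly one of $B,B'$ is in $\cD$, then strictly fewer of the sets contain $B'$. Passing in this way through the indices $2,3,\ldots,2d$ gives $s\ge2d-2$.
\end{proof}

\subsection{The predictor}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\widehat M_N$ be the sample mean. Put $s_N=\sqrt{(d+\ln N)/N}$, which decreases in $N$, and compute a rational $\rho_N\in[4s_N,5s_N]$. For real unit vectors $x,y$, Hoeffding's inequality gives
\[
 \Pp_M\bigl(x^{\mathsf T}(\widehat M_N-M)y>\rho_N/2\bigr)\le e^{-N\rho_N^2/2}.
\]
The norm of a real matrix is at most twice the maximum of its bilinear form over a $1/4$-net of the sphere, and there is such a net of size at most $9^d$. Therefore
\begin{equation}\label{eq:conc}
 \Pp_M\bigl(\|\widehat M_N-M\|>\rho_N\bigr)\le81^de^{-N\rho_N^2/2}\le e^{-3d}N^{-8}.
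\end{equation}

Apply \eqref{eq:stair} to $M$, and round $V$ and $T$ to $O(\log(2dN))$ bits while keeping the block pattern and all equalities among the $\lambda_j$. This produces $B\in\Q(i)^{d\times d}$ with $\|B-M\|\le\rho_N$ and $\iota(B)\le\iota(M)$. The bit size of $B$ is at most a fixed polynomial in $d$ and $\log(2N)$.

Call a matrix of at most this bit size a \emph{candidate} if it is within $2\rho_N$ of $\widehat M_N$. Predict ``diagonalizable'' when there is a candidate and the least index of a candidate is even. Suppose $\|\widehat M_N-M\|\le\rho_N$ and $15s_N<\delta(M)$. Then $B$ is a candidate, and every candidate is within $3\rho_N<\delta(M)$ of $M$. So the least index equals $\iota(M)$. Since $\delta(M)>0$ by Proposition~\ref{prop:chain}, part (a) follows from \eqref{eq:conc}, a union bound and the Borel--Cantelli lemma.

The index of a given matrix over $\Q(i)$, and whether it is a candidate, can be computed in polynomial time by exact linear algebra. The predictor therefore runs in polynomial time with an $\NP$ oracle. By exhaustive search it also runs in time $\exp(\poly(d,\log2N))$. For (b), at time $N$ use the guess for the largest $N'\le N$ at which this time bound is at most $N$, and guess $0$ if there is none. Then $N'\to\infty$, and $N'$ exists once $N\ge2^{d^{O(1)}}$.
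\end{proof}

\section{Satisfiability as a field of dipoles}\label{sec:dipoles}

Fix a CNF formula $\varphi$. We may assume that the all-false assignment does not satisfy it, since otherwise we can replace $\varphi$ by the formula $x_1$. Let $n$ be the original length of the formula plus a large constant, and put
\[
 \theta=n^{-K},
\]
where $K$ is a large absolute constant. We write $O^*(x)$ for a quantity of modulus at most $n^cx$, where the absolute constant $c$ \emph{does not depend on $K$}. We choose $K$ to exceed all such constants and then take $n$ large. Bounds written $\poly(n)$ may depend on $K$.

We begin with a version of the Cook--Levin tableau.

\begin{lemma}[Grid constraints]\label{lem:grid}
In polynomial time one can compute, for each edge $e$ of the $n\times n$ grid, a relation $R_e\subseteq\{0,\ldots,7\}^2$ containing $(0,0)$, and a vertex $v_*$, with the following property. The formula $\varphi$ is satisfiable if and only if some labeling of the vertices obeys every $R_e$ and gives $v_*$ the label $1$.
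\end{lemma}

\begin{proof}
Let rows be clauses, repeated if necessary. Let columns be variables, padded with unused ones so that the last is unused. Label the cell $(l,j)$ by three bits $(x,s,t)$. Require that $x$ be constant on each column and zero on the last column, and that
\[
 s_{l,j}=s_{l,j-1}\vee[\text{the value $x$ of variable $j$ satisfies clause $l$}],\qquad
 t_{l,j}=t_{l-1,j}\wedge s_{l,j},
\]
with $s_{l,0}=0$ and $t_{0,j}=1$. Each requirement can be attached to one edge. Valid labelings correspond to assignments, and an assignment satisfies $\varphi$ exactly when $v_*=(n,n)$ gets $(0,1,1)$. Rename the labels at each vertex so that the all-false assignment gives $0$ everywhere and the label $(0,1,1)$ at $v_*$ becomes $1$.
\end{proof}

Given a finite set $Y\subset\C$ of \emph{sources} and strengths $u=(u_y)_{y\in Y}$, write
\[
 F_u(z)=\sum_{y\in Y}\frac{u_y}{z-y}.
\]

\begin{proposition}[Dipole problem]\label{prop:dipole}
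There is an absolute constant $c_0$, independent of $K$, for which the following can be computed in polynomial time: disjoint sets $Y,Z\subset\Q(i)$ of sources and probes, finite option sets $U_y\subset\Q(i)$ containing $0$, a source $y_*$, and a nonzero $u_*\in U_{y_*}$. Call $u\in\prod_yU_y$ \emph{admissible} if $u_{y_*}=u_*$. Then:
\begin{enumerate}[(a)]
\item The size of $Y\cup Z$, the moduli of its points and the reciprocals of their mutual distances are $O^*(1)$. Each $U_y$ lies in the unit disc and is $\theta^2$-separated.
\item If $\varphi$ is satisfiable, some admissible $u$ has $\max_Z|F_u|\le\theta$.
\item If $\varphi$ is unsatisfiable, every admissible $u$ has $\max_Z|F_u|\ge n^{-c_0}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Place the grid in $\Z[i]$. Give its two color classes the weights $w_v=1$ and $w_v=8$. Fix a positive multiple $m$ of $4$ so large that
\begin{equation}\label{eq:tail}
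 56\sum_{v\in\Z[i]\setminus\{0,1\}}|2v-1|^{-m}\le\frac1{20},
\end{equation}
and write
\[
 G(\zeta)=\frac1{\zeta(\zeta-1)\cdots(\zeta-m+1)}=\sum_{j=0}^{m-1}\frac{\beta_j}{\zeta-j}.
\]
Every $\beta_j$ is nonzero. So the functions $\sum_ja_j\beta_j/(\zeta-j)$, with $a_j\in\{0,\ldots,7\}$, are distinct. Fix a nonintegral rational $\zeta_0$ and $g>0$ such that their values at $\zeta_0$ are $g$-separated.

\emph{Main sources.} Put $\sigma=n^{-3}$. For each vertex $v$ and each $0\le j<m$, place a source at $v+\sigma j$ with options $\sigma w_v\beta_ja$, where $a\in\{0,\ldots,7\}$. Let $H$ be the field of these sources. If all sources of $v$ use the same label $a_v$, call $v$ \emph{coherent}; its sources then contribute $w_va_vG((z-v)/\sigma)$ to $H$. Let $y_*=v_*$, and let $u_*$ be its option with $a=1$.

\emph{Probes.} Each probe $z$ gets a target set $\Omega_z\ni0$ and a tolerance $t_z\ge\sigma^m$. For each vertex $v$ take
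\[
 z=v+\sigma\zeta_0,\qquad\Omega_z=\{w_vaG(\zeta_0):a=0,\ldots,7\},\qquad t_z=g/10 .
\]
The other vertices contribute $O(n^2\sigma)=o(1)$ to $H(z)$. For each edge $e=vv'$ take
\[
 z=\tfrac12(v+v'),\qquad\Omega_z=\{(2\sigma)^m(w_va+w_{v'}a'):(a,a')\in R_e\},\qquad t_z=(2\sigma)^m/10 .
\]
Suppose all vertices are coherent. Since $G(\zeta)=\zeta^{-m}(1+O(1/|\zeta|))$ at infinity and $4$ divides $m$, \eqref{eq:tail} gives, at this edge probe,
\[
 \bigl|H(z)-(2\sigma)^m(w_va_v+w_{v'}a_{v'})\bigr|\le t_z .
\]
The integer $w_va_v+w_{v'}a_{v'}$ determines both labels. We obtain two facts:
\begin{itemize}
\item a valid labeling gives $\dist(H(z),\Omega_z)\le t_z$ at every probe;
\item if $\dist(H(z),\Omega_z)\le4t_z$ at every probe, then all vertices are coherent and their labels form a valid labeling.
\end{itemize}

\emph{Slack sources.} Put $\sigma'=\sigma^{m+1}$; we may assume $\theta\le\sigma'$. For each probe $z$, add a source at $z+\sigma'$. Its options are $\sigma's_z$, where $s_z\in\theta\Z[i]$ and $\dist(s_z,\Omega_z)\le2t_z$. Statement (a) is now clear. The probes are at least $1/4$ apart, so the vector of total fields at the probes is
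\[
 H-s+Es,
\]
where the matrix $E$ has absolute row sums $O(n^2\sigma')=o(\sigma^m)$. The entries of $H$ and $s$ are $O(1)$.

If $\varphi$ is satisfiable, use the labeling from Lemma~\ref{lem:grid} and solve $(I-E)s=H$. Then $|s_z-H(z)|=o(t_z)$. Rounding $s$ to $\theta\Z[i]$ gives allowed options and leaves a field of modulus at most $\theta$. This proves (b).

Conversely, suppose an admissible $u$ has $\max_Z|F_u|<\sigma^m$. Then $\dist(H(z),\Omega_z)\le t_z+2t_z+o(t_z)$ at every probe. We get a valid labeling with $a_{v_*}=1$, so $\varphi$ is satisfiable. This proves (c) with $c_0=3m$.
\end{proof}

\section{From dipoles to the zeros of a polynomial}\label{sec:rings}

Moving a zero from $y$ to $y-\eta u$ multiplies a polynomial by $1+\eta u/(z-y)$. Small moves of zeros therefore produce a dipole field. Two things remain to be done. A field that is small at the probes must be made exponentially small on discs around them. We must also prevent zeros from migrating between sources. Rings of additional zeros accomplish both.

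\subsection{The point set}

Put
\[
 h=\theta^3,\qquad\eta=\theta^9,\qquad\tau=\theta^{13}.
\]
Give each $x\in Y\cup Z$ two \emph{guards}, $x+h$ and $x-h(1+\theta^2)$. The set $\Gamma$ of \emph{centers} consists of the probes, the guards and $\infty$. Each center $c$ has a local coordinate $\zeta_c$ and an amplitude $T_c$:
\[
\begin{array}{l|c|c}
 c&\zeta_c(z)&T_c\\\hline
 \text{probe}&(z-c)/\tau&2\theta^{10}\\
 \text{first guard}&(z-c)/\tau&\theta^3\\
 \text{second guard}&(z-c)/(\tau(1+\theta))&\theta^3\\
 \infty&1/(\tau z)&2\theta^{10}
\end{array}
\]
Let $\Delta_c=\{|\zeta_c|\le1/2\}$, a disc on the Riemann sphere. On every other disc $\Delta_{c'}$ we have $|\zeta_c|\ge2$.

At the center $c$ we install $n^2$ \emph{switches}, indexed by $0\le j,l<n$. The switch $(j,l)$ has the nine options
\[
 t=2^{-l}T_c(a+ia'),\qquad a,a'\in\{-1,0,1\}.
\]
Number all the options of all the switches at $c$ by $s=1,\ldots,9n^2$. To the option numbered $s$ attach the polynomial
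\[
 Q_s(\zeta)=P_s(\zeta)+100sT_c\,\zeta^n-\zeta^{2n},
\]
where $P_s$ is $\sum_{0\le q<n}(t\zeta^j)^q/q!$ with the terms of degree at least $n$ deleted. The middle term serves only to separate the zeros of different options. Estimating coefficients gives
\begin{equation}\label{eq:switch}
 Q_s(\zeta)=\begin{cases}\exp(t\zeta^j)\,(1+O(2^{-n})),&|\zeta|\le1/2,\\ -\zeta^{2n}\,(1+O(2^{-n})),&|\zeta|\ge2.\end{cases}
\end{equation}

\begin{lemma}[Zeros of the switches]\label{lem:zeros}
Each $Q_s$ has exactly one zero within $n^2T_c$ of each $2n$th root of unity. Zeros belonging to different options at $c$ are at distance $\Omega(T_c/n)$.
\end{lemma}

\begin{proof}
On the annulus $\bigl||\zeta|-1\bigr|\le1/n$ we have $|P_s-1|\le4T_c$ and $1/4\le|\zeta^n|\le3$. Hence $Q_s=1-\zeta^{2n}+O(n^2T_c)$ there. On a circle of radius $n^2T_c$ around a $2n$th root of unity, $|1-\zeta^{2n}|\ge n^3T_c$. Rouch\'e's theorem gives the first claim. For $s'\ne s$ we have $|Q_{s'}-Q_s|\ge25T_c-8T_c$ on the annulus, while $|Q_{s'}'|=O(n)$ on $|\zeta|\le1+1/n$. This gives the second claim.
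\end{proof}

The \emph{points} of a switch option are the $2n$ zeros of $Q_s(\zeta_c(z))$, each rounded to $\Q(i)$ with error at most $2^{-n}$. Zeros of a polynomial over $\Q(i)$ can be approximated to a given number of bits in polynomial time \cite{pan}, so these points can be computed. All the points at $c$ together form the \emph{ring} at $c$. Each point $\lambda$ of this ring satisfies
\begin{equation}\label{eq:ring}
 \zeta_c(\lambda)=\omega\,(1+O(n^2T_c))\quad\text{for some $\omega$ with $\omega^{2n}=1$}.
\end{equation}
An option $u\in U_y$ of a source has the single point $y-\eta u$.

Let $\Lambda$ be the set of all these points, and put $\lambda_*=y_*-\eta u_*$. Then $\Lambda$ has $\poly(n)$ elements and is $1/\poly(n)$-separated. Its distance from every $\Delta_c$ is at least $\tau/4$.

Let $b_0:\Lambda\to\{0,1\}$ be the indicator of the points of the zero options of all sources and switches. Thus $b_0(\lambda_*)=0$, and
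\[
 W:=\sum_\lambda b_0(\lambda)=|Y|+2n^3|\Gamma|=O^*(1).
\]
A \emph{weight} is any function $b:\Lambda\to\Z_{\ge0}$ with total $W$. Define
\[
 f_b(z)=\prod_{\lambda\in\Lambda}(z-\lambda)^{b(\lambda)-b_0(\lambda)}.
\]

\subsection{An exponential gap}

\begin{proposition}[Polynomial gap]\label{prop:poly}
\leavevmode
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, there is a $\{0,1\}$-valued weight $b$ with $b(\lambda_*)=1$ and $|f_b-1|\le2^{-n}\poly(n)$ on every $\Delta_c$.
\item If $\varphi$ is unsatisfiable, every weight $b$ with $b(\lambda_*)\ge1$ has $|f_b(c)-1|>\eta^2$ at some finite center $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $u$ from Proposition~\ref{prop:dipole}(b), and put
\[
 f_0(z)=\prod_{y\in Y}\Bigl(1+\frac{\eta u_y}{z-y}\Bigr).
\]
On $\{|\zeta_c|\le1\}$, the modulus of $\log f_0$ is at most $\eta\theta+O^*(\eta\tau+\eta^2)$ if $c$ is a probe. It is $O^*(\eta/h)$ if $c$ is a guard, and $O^*(\eta\tau)$ if $c=\infty$. In all cases it is at most $T_c$. By Cauchy's estimates,
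\[
 -\log f_0=\sum_{j\ge0}\alpha_j\zeta_c^j,\qquad|\alpha_j|\le T_c .
\]
For each $j<n$, use the binary expansions of the real and imaginary parts of $\alpha_j$ to choose options for the switches $(j,l)$, $0\le l<n$, whose sum is $\alpha_j+O(2^{-n})$.

For each switch, divide the polynomial of the chosen option by that of the zero option. By \eqref{eq:switch}, the product of these ratios at $c$ equals $f_0^{-1}(1+O(n^22^{-n}))$ on $\Delta_c$. On every other disc it equals $1+O(n^22^{-n})$. So the product $\tilde f$ of $f_0$ and the ratios at all centers is $1+O^*(2^{-n})$ on every disc.

Let $b$ be the indicator of the points of all chosen options. Before rounding, $f_b=\tilde f/\tilde f(\infty)$, because the two sides have the same zeros and poles and agree at $\infty$. Since $\infty\in\Delta_\infty$, the normalizing constant is $1+O^*(2^{-n})$. Rounding changes $f_b$ on the discs by a factor $1+O(W2^{-n}/\tau)$.

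(b) Let $b$ be a weight with $b(\lambda_*)\ge1$, and suppose $|f_b(c)-1|\le\eta^2$ at all finite centers. A \emph{cluster} is either a ring or the set of points of one source. Its \emph{charge} is the sum of $b-b_0$ over it. Charges are integers, and $\sum_\lambda|b(\lambda)-b_0(\lambda)|\le2W=O^*(1)$.

We first show that all charges vanish. Fix $x\in Y\cup Z$, with guards $g_1,g_2$, and put $\ell=|g_1-g_2|$. Let $q_0,q_1,q_2$ be the charges of the clusters at $x,g_1,g_2$. The points of the cluster at $x$ are within $\eta$ of $x$. The points outside these three clusters are at a distance from $x$ whose reciprocal is $O^*(1)$. Together with \eqref{eq:ring}, this gives
\[
 \log\frac{|g_1-\lambda|}{|g_2-\lambda|}=O^*(\theta^3)+
 \begin{cases}
 \log(\tau/\ell),&\lambda\text{ in the ring at }g_1,\\
 -\log(\tau/\ell)-\log(1+\theta),&\lambda\text{ in the ring at }g_2,\\
 -\log(1+\theta^2),&\lambda\text{ in the cluster at }x,\\
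 0,&\text{otherwise.}
 \end{cases}
\]
Multiply by $b(\lambda)-b_0(\lambda)$ and sum. The left side becomes $\log|f_b(g_1)/f_b(g_2)|=O(\eta^2)$, so
\[
 (q_1-q_2)\log(\tau/\ell)-q_2\log(1+\theta)-q_0\log(1+\theta^2)=O^*(\theta^3).
\]
The three logarithms have size at least $1$, about $\theta$, and about $\theta^2$, respectively, and the charges are integers of size $O^*(1)$. This forces first $q_1=q_2$, then $q_2=0$, and then $q_0=0$. The total charge is zero, so the ring at $\infty$ has charge zero as well.

Thus $b$ has total $1$ on each source cluster. It selects a vector $u$ of options, which is admissible because $b(\lambda_*)\ge1$. Fix a probe $z$ and factor $f_b(z)$ over the clusters.
\begin{itemize}
\item The sources contribute $\exp(\eta F_u(z)+O^*(\eta^2))$.
\item On the ring at $z$, \eqref{eq:ring} gives $z-\lambda=-\tau\omega(1+O^*(\theta^{10}))$. On the ring at $\infty$ it gives $z-\lambda=-\tau^{-1}\omega^{-1}(1+O^*(\theta^{10}))$. As the charges vanish, each of these rings contributes a $2n$th root of unity times $1+O^*(\theta^{10})$.
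\item On any other ring, with center $c$, we have $z-\lambda=(z-c)(1+O(\tau/h))$. That ring contributes $1+O^*(\theta^{10})$.
\end{itemize}
Consequently
\[
 1+O^*(\eta^2)=f_b(z)^{2n}=\exp\bigl(2n\eta F_u(z)+O^*(\theta^{10})\bigr).
\]
The exponent is $o(1)$, so $F_u(z)=O^*(\theta^{10}/\eta)=O^*(\theta)$ at every probe. For large $K$ this contradicts Proposition~\ref{prop:dipole}(c).
\end{proof}

The constant $K$ is now fixed.

\section{From polynomials to mean matrices}\label{sec:matrices}

Put $k=|\Lambda|$ and $D=k+1-W$. For a $\{0,1\}$-valued weight $b$, define the monic polynomial of degree $D$
\[
 p_b(z)=(z-\lambda_*)\prod_{\lambda\in\Lambda}(z-\lambda)^{1-b(\lambda)},
\]
and let $p=p_{b_0}$. Then $p/p_b=f_b$. The polynomial $p$ has a double zero at $\lambda_*$, and its other zeros are simple. If $b(\lambda_*)=1$, then $p_b$ is square-free.

\subsection{A matrix whose eigenvalues can move}

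We write the companion matrix of $p$ in a basis adapted to the discs. This is a variant of the classical compressed shift on a model space \cite{snf}.

\begin{lemma}[Realization]\label{lem:realize}
In polynomial time one can compute $A\in\Q(i)^{D\times D}$, with minimal polynomial $p$, such that:
\begin{enumerate}[(a)]
\item $\|A\|\le\poly(n)$, and $\|(A-c)^{-1}\|\le\poly(n)$ at each finite center $c$;
\item on some hyperplane, $\|(A-\lambda)x\|\ge\|x\|/\poly(n)$ for all $\lambda\in\Lambda$;
\item if $\varphi$ is satisfiable, there is a diagonalizable $A_1$ with spectrum in $\Lambda$ and $\|A_1-A\|\le2^{-n}\poly(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $g$, let $\|g\|^2$ be the sum over $c\in\Gamma$ of the averages of $|g/p|^2$ on the circles $\partial\Delta_c$. In particular $\|p\|^2=|\Gamma|$. On the space of polynomials of degree less than $D$, let $\psi(g)$ be the coefficient of $z^{D-1}$, and put
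\[
 Ag=zg-\psi(g)\,p .
\]
This is multiplication by $z$ modulo $p$, so its minimal polynomial is $p$.

No disc contains a zero of $p$. Cauchy's formula on $|z|=2/\tau$, and the mean value property on the finite discs, give
\[
 |\psi(g)|\le(2/\tau)\|g\|,\qquad|g(c)/p(c)|\le\|g\| .
\]
The first inequality bounds $\|A\|$. Direct substitution shows that
\[
 (A-c)^{-1}g=\frac{g-(g(c)/p(c))\,p}{z-c},
\]
and $|z-c|\ge\tau/2$ on all the circles. This proves (a). On $\ker\psi$ we have $(A-\lambda)g=(z-\lambda)g$, and $|z-\lambda|\ge\tau/4$ on all the circles. This proves (b).

For (c), take $b$ from Proposition~\ref{prop:poly}(a), and let $A_1$ be multiplication by $z$ modulo $p_b$. It is diagonalizable because $p_b$ is square-free. Moreover
\[
 (A_1-A)g=\psi(g)(p-p_b),\qquad\|p-p_b\|\le|\Gamma|^{1/2}\max_{c}\max_{\partial\Delta_c}|1-1/f_b| .
\]

It remains to choose coordinates. On a circle with center $c$ and radius $\rho$ we have $\bar z=\bar c+\rho^2/(z-c)$. So the inner product of two monomials is a sum of residues of rational functions over $\Q(i)$, with known poles in $\Q(i)$. It can be computed exactly in polynomial time. Apply exact Gram--Schmidt orthogonalization to the monomials, and rescale by powers of $2$ so that the basis vectors have norms in $[1,2)$. In this basis $A$ has entries in $\Q(i)$, and the Euclidean norm agrees with $\|\cdot\|$ up to a factor $2$.
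\end{proof}

\subsection{Pinning the spectrum}

Choose a sufficiently large integer $L=\poly(n)$ that exceeds all of the following:
\begin{itemize}
\item $k$, $D$, $\eta^{-2}$, $\|A\|+1$, and the polynomial bounds in Lemma~\ref{lem:realize}(a),(b);
\item the moduli of the points of $\Lambda$;
\item the reciprocal distances between points of $\Lambda$, and from $\Lambda$ to the finite centers.
\end{itemize}
Put $r=L^5$ and $\delta_0=L^{-10}$. Let $\Sigma$ be the diagonal matrix in which each $\lambda\in\Lambda$ appears $r$ times. Write $J=kr+D\le2L^6$.

\begin{lemma}[Pinning]\label{lem:pin}
Let $A'\in\C^{D\times D}$ satisfy $\|A'\|\le L$. If $\|C-A'\oplus\Sigma\|\le\delta_0$ and $\mu(C)\le k$, then $C$ is diagonalizable with exactly $k$ distinct eigenvalues, one within $\delta_0$ of each point of $\Lambda$.
\end{lemma}

\begin{proof}
Let $z$ be an eigenvalue of $C$. If $\dist(z,\Lambda)>\delta_0$, then $C-z$ is injective on the coordinates of $\Sigma$, so $z$ has geometric multiplicity at most $D$. If $|z-\lambda|\le\delta_0$, then $C-z$ is injective on the coordinates of $\Sigma$ that do not belong to $\lambda$, so the geometric multiplicity is at most $r+D$.

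Let $e_\lambda$ and $m_\lambda$ count, with multiplicity, the zeros within $\delta_0$ of $\lambda$ of the minimal and the characteristic polynomial of $C$, respectively. The algebraic multiplicity of an eigenvalue is at most its geometric multiplicity times its multiplicity in the minimal polynomial. If $\sum e_\lambda\le k-1$, this would give
\[
 kr+D\le(k-1)(r+D)+D,
\]
which is false because $r>kD$. So $\sum e_\lambda=k$, and $C$ has no other eigenvalues. The numbers $e_\lambda(r+D)-m_\lambda$ are nonnegative and sum to $(k-1)D$. Hence
\begin{equation}\label{eq:mult}
 \sum_\lambda|m_\lambda-re_\lambda|\le2kD\le2L^2 .
\end{equation}

It remains to show that every $e_\lambda$ equals $1$. Let $z$ lie on a circle of radius $L^{-3}$ around a point of $\Lambda$, so that $L^{-3}\le|z-\lambda|\le3L$ for all $\lambda\in\Lambda$. The perturbation changes each singular value by at most $\delta_0$. Therefore
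\[
 \prod_\lambda(|z-\lambda|-\delta_0)^{m_\lambda}\le|\det(z-C)|\le(3L)^D\prod_\lambda(|z-\lambda|+\delta_0)^r .
\]
Since $J\delta_0L^3\le2/L$, removing the terms $\pm\delta_0$ costs a factor of at most $2$. By \eqref{eq:mult}, the rational function $g(z)=\prod_\lambda(z-\lambda)^{e_\lambda-1}$ then satisfies
\[
 |g(z)|^r\le2(3L)^DL^{6L^2}\le2^r .
\]
So $|g|\le2$ on all these circles. The poles of $g$ are simple, their residues have modulus at most $2L^{-3}$, and $g(\infty)=1$. If some $e_\lambda\ge2$, then $g(\lambda)=0$, and the partial fraction expansion of $g$ gives
\[
 1=|g(\lambda)-1|\le k\cdot2L^{-3}\cdot L<1 .
\]
Thus $e_\lambda\le1$ for all $\lambda$. Since these numbers sum to $k$, they all equal $1$.
\end{proof}

Set $B_0=A\oplus\Sigma$. It is defective, has spectrum $\Lambda$, and has index $2k+1$. When $\varphi$ is satisfiable, set $B_1=A_1\oplus\Sigma$. It is diagonalizable, has spectrum $\Lambda$, and has index $2k$.

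\begin{proposition}[Margins]\label{prop:margins}
If $\varphi$ is satisfiable, then $\delta(B_1)\ge\delta_0$. If $\varphi$ is unsatisfiable, then $\delta(B_0)\ge\delta_0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:pin}, a matrix within $\delta_0$ of $B_1$ with $\mu\le k$ has index exactly $2k$. This proves the first claim.

For the second, suppose $\|C-B_0\|\le\delta_0$ and $\iota(C)\le2k$. By Lemma~\ref{lem:pin}, $C$ is diagonalizable, with one eigenvalue $\lambda'$ within $\delta_0$ of each $\lambda\in\Lambda$. Let $m_\lambda$ be its multiplicity. By Lemma~\ref{lem:realize}(b), the matrix $B_0-\lambda$ is bounded below by $1/L$ on a subspace of codimension $r+1$. Hence $C-\lambda'$ is injective on that subspace, and diagonalizability gives $m_\lambda\le r+1$. Define
\[
 b(\lambda)=r+1-m_\lambda+\ind{\lambda=\lambda_*}.
\]
This function is nonnegative, has total $k(r+1)-J+1=W$, and satisfies $b(\lambda_*)\ge1$.

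The algebraic multiplicity of $\lambda$ in $B_0$ is $r+1-b_0(\lambda)+\ind{\lambda=\lambda_*}$. So at each finite center,
\[
 f_b(c)=\frac{\det(c-B_0)}{\det(c-C)}\prod_\lambda\Bigl(\frac{c-\lambda'}{c-\lambda}\Bigr)^{m_\lambda}.
\]
We have $\|(c-B_0)^{-1}\|\le L$ and $|c-\lambda|\ge1/L$. Both factors on the right are therefore $1+O(JL\delta_0)=1+O(L^{-3})$. Thus $|f_b(c)-1|\le\eta^2$ at all finite centers, and Proposition~\ref{prop:poly}(b) shows that $\varphi$ is satisfiable.
\end{proof}

\subsection{Binary observations and a large margin}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For $j=0$, and also for $j=1$ in the satisfiable case, put
\[
 \tilde B_j=B_j/L+4iI,\qquad
 R_j=\begin{pmatrix}\Re\tilde B_j&-\Im\tilde B_j\\ \Im\tilde B_j&\Re\tilde B_j\end{pmatrix}.
\]
Then $\|R_j\|\le5$, and $R_j$ is unitarily similar to the direct sum of $\tilde B_j$ and its complex conjugate. Let $d\ge2J+2$ be a power of $2$. Let $H$ be the Sylvester--Hadamard matrix of order $d$, whose first column consists of ones. Define the $d\times d$ matrices
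\[
 G_j=(20J)\oplus R_j\oplus0,\qquad M_j=\frac1{40J}\,HG_jH^{\mathsf T}.
\]
The $1\times1$ block contributes $1/2$ to each entry of $M_j$. The block $R_j$ contributes at most $5\cdot2J/(40J)=1/4$ in modulus. So the entries lie in $[\frac14,\frac34]$. Since $H/\sqrt d$ is orthogonal, $M_j$ is orthogonally similar to $dG_j/(40J)$. In particular $M_0$ is defective, $M_1$ is diagonalizable, and they have the same set of eigenvalues.

Let $G=G_0$ if $\varphi$ is unsatisfiable, and $G=G_1$ otherwise. Up to unitary similarity, $G$ has four diagonal blocks, which are within norm $1$ of the scalars $20J$, $4i$, $-4i$ and $0$. Two of the blocks are scalar. The other two have margin at least $\delta_0/L$, by Proposition~\ref{prop:margins}.

On the circles of radius $2$ around these four scalars, $\|(z-G)^{-1}\|\le1$. Suppose $\|C-G\|\le\delta_1$ with $\delta_1$ small. Then the spectral projections for the four circles satisfy $\Pi_l(C)=\Pi_l(G)+O(\delta_1)$. Put
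\[
 S=\sum_{l=1}^4\Pi_l(C)\Pi_l(G)=I+O(\delta_1).
\]
The matrix $S^{-1}CS$ is block diagonal, its four blocks have disjoint spectra, and it is within $O(J\delta_1)$ of $G$. Take $\delta_1$ to be a small constant multiple of $\delta_0/(JL)$. Then each block has index at least that of the corresponding block of $G$.

Degrees of minimal polynomials add over blocks with disjoint spectra, so $\mu(C)\ge\mu(G)$. If equality holds and $G$ is diagonalizable, then every block of $S^{-1}CS$ is diagonalizable. Thus $\iota(C)\ge\iota(G)$ in all cases, and $\delta(G)\ge\delta_1$.

The relevant $M_j$ therefore has margin at least $d\delta_1/(40J)\ge d\,n^{-c_1}$, for an absolute constant $c_1$. Enlarge $c_1$ so that $n^{c_1}\ge2J+2$, and choose $d\in[n^{c_1/\varepsilon},2n^{c_1/\varepsilon})$. The margin is then at least $d^{1-\varepsilon}$. Finally,
\[
 \|M_1-M_0\|\le d\,\|A_1-A\|\le2^{-n/2}\le2^{-d^a}
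\]
for a suitable $a>0$ depending only on $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Assume (1). The $\NP$ oracle in the proof of Theorem~\ref{thm:upper} can be simulated in randomized polynomial time, with failure probability at most $e^{-3d}N^{-2}$ at time $N$. Adding these probabilities to \eqref{eq:conc} leaves a total below $e^{-d}$, which gives (2). Statement (2) implies (3) because $d^{1-\varepsilon}>15\sqrt d$ for large $d$.

Now suppose an efficient predictor satisfies $\Pp_M(\Err\le E)\ge2/3$ for all large $d$ and all $M$ of margin at least $d^{1-\varepsilon}$. Here $E$ is the integer part of either $d^c$ or $2^{d^\alpha}$, with $\alpha<a$. Given $\varphi$, compute $M_0$ and draw $2E+1$ observations from $\Pp_{M_0}$; using $d$ random bits per entry makes the sampling error $o(1)$. Accept $\varphi$ if the majority of $\Phi_1,\ldots,\Phi_{2E+1}$ say ``diagonalizable''.

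If $\varphi$ is unsatisfiable, then $M_0$ is defective and has the required margin, so we reject with probability at least $2/3-o(1)$. If $\varphi$ is satisfiable, the laws of the sample under $M_0$ and $M_1$ are at total variation distance at most
\[
 (2E+1)\,d^2\,2^{-d^a}=o(1).
\]
Since $M_1$ is diagonalizable and has the required margin, we accept with probability at least $2/3-o(1)$.

This is a bounded-error algorithm for satisfiability with running time $\poly(d,E)$. For $E=\lfloor d^c\rfloor$ it gives $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$ \cite{ko}. So (3) implies (1). For a 3-CNF formula on $v$ variables without repeated clauses, $d\le v^{c_2}$ for large $v$, where $c_2$ depends only on $\varepsilon$. If $\alpha<\min\{a,1/c_2\}$ and $E=\lfloor2^{d^\alpha}\rfloor$, the running time is $2^{o(v)}$. This proves the last assertion.
\end{proof}

\section{Sharpness and interpretive limits}

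The margin exponent in Theorem~\ref{thm:gap} cannot be raised above $1$, because no nonscalar mean has margin greater than $d$. By Theorem~\ref{thm:upper}(b), the bound $2^{d^\alpha}$ is optimal apart from the value of $\alpha$. By the equivalence in Theorem~\ref{thm:gap}, a complexity assumption is necessary. The results have the following limits.

\begin{enumerate}[(i)]
\item The lower bound is for diagonalizability over $\C$. The hard means are real matrices with nonreal eigenvalues, and the construction uses the two-dimensional arrangement of those eigenvalues. It gives no lower bound for diagonalizability over $\R$.
\item The dimension grows. For fixed $d$ there is no conflict with the theorem of \cite{zhao}.
\item The hardness is worst-case, and the exponents $a$ and $\alpha$ that the proof provides are very small.
\item The promise is on the margin $\delta$. Stronger promises, such as well-conditioned eigenvectors, define different problems and are not covered.
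\end{enumerate}

\section{Conclusion}

Complex diagonalizability of a mean matrix is decided by the parity of its position in a chain of $2d-2$ closed sets. When the entries are independent and the mean is farther than $15\sqrt d$ from the next set in the chain, one observation determines that position with high probability. Unless $\NP=\RP$, no polynomial-time predictor can decide the parity with polynomially many errors, even when the distance is $d^{1-\varepsilon}$. The finite-sample and computational improvements suggested in \cite{zhao} are thus each available separately, but under this assumption they are not available together. Whether the same separation holds over $\R$ remains open.

\section{Disclosure}

The proofs and the text were produced by an AI system. They have not been reviewed independently.

\end{document}
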